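\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,booktabs,tikz-cd}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Graph splitting methods:\\ The optimal order of the convergence rate for linear subspaces}
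\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how fast the graph splitting methods of Bredies, Chenchene and Naldi can converge on $n$ closed linear subspaces. Suppose that the sine of the Friedrichs angle in the product space is at least $\eps\in(0,1/5]$. We prove that the best worst-case linear rate, over all pairs of graphs and all relaxation parameters in $(0,2)$, is $1-\Theta(\min\{\eps,n\eps^2\})$. This order is attained by an explicit graph with fewer than $2n$ edges, chosen from $n$ and $\eps$, with a star as subgraph. In contrast, the worst-case rate is no better than $1-O(\eps^2)$ when the graph and the subgraph coincide, and also for the generalized Ryu and Malitsky--Tam methods.
\end{abstract}

\section{Introduction}

We consider the feasibility problem
\begin{equation}\tag{P}\label{eq:P}
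\text{find }x\in U:=U_1\cap\cdots\cap U_n,
\end{equation}
where $U_1,\ldots,U_n$ are closed linear subspaces of a real Hilbert space $\Hi$ and $n\geq2$. For $n=2$, the Douglas--Rachford algorithm solves \eqref{eq:P} at a linear rate equal to the cosine of the Friedrichs angle, provided this angle is positive \cite{BBNPW}. Applied in the product space, it handles any $n$ at the rate $\sqrt{1-s^2}$, where $s$ is the sine of the Friedrichs angle between $U_1\times\cdots\times U_n$ and the diagonal. Each digit of accuracy then costs on the order of $s^{-2}$ iterations.

Many other extensions of Douglas--Rachford are available. Bredies, Chenchene and Naldi \cite{BCN} associate a splitting method with every ordered graph $G$ on $n$ nodes and every connected spanning subgraph $G'$. These methods evaluate each resolvent once per iteration and keep only $n-1$ governing variables. They include the schemes of Ryu \cite{Ryu} and of Malitsky and Tam \cite{MT}. For problem \eqref{eq:P}, Arag\'on-Artacho, Bauschke, Campoy and L\'opez-Pastor \cite{ABCL} proved that all of them converge strongly, and expressed their limits through the \emph{degree balance} of $G$, that is, the vector of out-degrees minus in-degrees. Their theorem gives no rate.

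The limit formula was used in \cite{ACLL} to compare six pairs $(G,G')$ numerically. The complete graph performed best for the larger values of $n$ tested, and the authors asked how the rate depends on the Friedrichs angle in the product space. It was then shown in \cite{AL} that, in finite dimensions, the iteration operator is normal when $G=G'$, and that the best relaxation parameter is $1$ in this case. The introduction of \cite{AL} also poses the question of which graphs perform best. For general monotone operators, the design of such methods has been approached through semidefinite programming \cite{BB} and numerical heuristics \cite{ACGN}.

We answer the worst-case version of this question up to absolute constants. Let $\rho^\star$ be the best linear rate that a graph splitting method of order $n$, with a relaxation parameter in $(0,2)$, can guarantee on all problems with $s\geq\eps$. For $0<\eps\leq1/5$, Theorem~\ref{th:main} gives
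\begin{equation}\label{eq:intro}
10^{-6}\min\{\eps,n\eps^2\}\ \leq\ 1-\rho^\star\ \leq\ 10^{5}\min\{\eps,n\eps^2\}.
\end{equation}
The first inequality comes from a construction. We take a star as $G'$ and obtain $G$ by adding hubs of degree $q^2$ and degree balance $-q$, where $q$ depends on $n$ and $\eps$. When $n\geq1/\eps$, the resulting method needs only $O(1/\eps)$ iterations per digit. The second inequality shows that no pair of graphs does essentially better, and it also applies to relaxation parameters that vary in $[0,2]$. Each of the specific algorithms treated in \cite{ABCL,ACLL} satisfies the stronger restriction $1-\rho=O(\eps^2)$, so it misses the optimum by a factor of order at least $\min\{n,1/\eps\}$.

Rates of the form $1-\Theta(\eps)$ are known outside the graph family. For instance, one can apply the optimally tuned generalized alternating projections of F\"alt and Giselsson \cite{FG} in the product space. What \eqref{eq:intro} adds is that the choice of unweighted graphs alone produces this acceleration, with $n-1$ governing variables and no inertial term, and that it does so precisely when $n\eps$ is bounded away from zero.

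Section~\ref{sec:2} collects the notation and some auxiliary results. In Section~\ref{sec:3}, we construct the graphs with hubs and estimate their rate. The lower bound is proved in Section~\ref{sec:4}. We combine both results and examine specific algorithms in Section~\ref{sec:5}, and we conclude in Section~\ref{sec:6}.

\section{Preliminaries}\label{sec:2}

Vectors in product spaces are written in bold. A matrix acts on a power of $\Hi$ through its Kronecker product with the identity, which we denote by the same symbol. For example, $\bm\delta^*\bm x=\sum_i\delta_ix_i$ and $\bm 1u=(u,\ldots,u)$. We set $\U:=U_1\times\cdots\times U_n$ and write $P_V$ for the orthogonal projection onto $V$.

\subsection{Graph splitting methods}

Throughout, $G=(\{1,\ldots,n\},\E)$ is a connected graph whose edges $(i,j)$ satisfy $i<j$, and $G'=(\{1,\ldots,n\},\E')$ is a connected spanning subgraph. Their degrees are $d_i$ and $d_i'$, and their Laplacians are $L$ and $L'$. We fix $Z\in\R^{n\times(n-1)}$ with $L'=ZZ^*$ and define
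\[
\ell(\bm x):=\sum_{(i,j)\in\E}\norm{x_i-x_j}^2,\qquad
\ell'(\bm x):=\sum_{(i,j)\in\E'}\norm{x_i-x_j}^2=\norm{Z^*\bm x}^2.
\]
Let $\kappa=\kappa(G,G')$ be the least number such that $L\preceq\kappa L'$. Thus $\ell'\leq\ell\leq\kappa\ell'$, and $\kappa=1$ if and only if $G=G'$. The degree balance of $G$ is $\delta_i:=d_i^{\rm out}-d_i^{\rm in}$, and $\bm\alpha\in\R^{n-1}$ is the unique solution of $Z\bm\alpha=\bm\delta$.

For $\bm v\in\Hi^{n-1}$, define $\bm x=X\bm v$ recursively by
\begin{equation}\label{eq:X}
x_i=P_{U_i}\bigg(\frac1{d_i}(Z\bm v)_i+\frac2{d_i}\sum_{(h,i)\in\E}x_h\bigg),\qquad i=1,\ldots,n.
\end{equation}
The graph splitting method with relaxation parameters $\theta_k\in[0,2]$ generates the \emph{shadow} and \emph{governing} sequences
\begin{equation}\label{eq:alg}
\bm x^{k+1}=X\bm v^k,\qquad \bm v^{k+1}=\bm v^k-\theta_kZ^*\bm x^{k+1}.
\end{equation}
We write $K:=Z^*X$, $T_\theta:=\Id-\theta K$ and $F:=\ker K$.

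\begin{fact}[{\cite[Remark~4.2, Proposition~4.3 and Theorem~4.8]{ABCL}}]\label{fact:fix}
One has the orthogonal decomposition $F=\bm\alpha U\oplus E$, where
\[
E:=\{\bm e\in\Hi^{n-1}\mid Z\bm e\in\U^\perp\}=(Z^*\U)^\perp.
\]
If $\theta_k\equiv\theta\in(0,2)$, then $\bm v^k\to P_F\bm v^0$ and $x_i^k\to\norm{\bm\alpha}^{-2}P_U(\bm\alpha^*\bm v^0)$ strongly, for all $i$.
\end{fact}

We pass to the complexification of $\Hi$ whenever complex scalars appear, without changing the notation. Inner products are linear in the first argument.

Let $B$ be the lower triangular matrix with $B_{i,i}=d_i$, $B_{j,i}=-2$ for $(i,j)\in\E$, and all other entries zero. As in \cite{BCN,AL}, the recursion \eqref{eq:X} can be written as
\begin{equation}\label{eq:var}
\bm x=X\bm v\quad\Longleftrightarrow\quad \bm x\in\U\ \text{ and }\ Z\bm v-B\bm x\in\U^\perp.
\end{equation}
From the definition of $B$, we have $B\bm1=\bm\delta$, $B^*\bm1=-\bm\delta$ and
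\begin{equation}\label{eq:B}
\ip{B\bm x}{\bm y}=\sum_{(i,j)\in\E}\Big(\ip{x_i-x_j}{y_i-y_j}+\ip{x_j}{y_i}-\ip{x_i}{y_j}\Big).
\end{equation}
In particular, $\re\ip{B\bm x}{\bm x}=\ell(\bm x)$. Hence, for $\bm x=X\bm v$,
\begin{equation}\label{eq:energy}
\re\ip{K\bm v}{\bm v}=\ell(\bm x),\quad \norm{K\bm v}^2=\ell'(\bm x),\quad
\norm{T_\theta\bm v}^2=\norm{\bm v}^2-2\theta\ell(\bm x)+\theta^2\ell'(\bm x).
\end{equation}
Thus $T_\theta$ is nonexpansive for $\theta\in(0,2)$. It therefore has the same fixed points as its adjoint, so it leaves $F^\perp$ invariant.

\subsection{Angles and rates}

\begin{definition}
For a tuple $(U_1,\ldots,U_n)$ with $U\neq\Hi$, let $s\in[0,1]$ be given by
\[
s^2:=\inf\bigg\{\frac1n\sum_{i=1}^n\dist(u,U_i)^2\ \Big|\ u\in U^\perp,\ \norm u=1\bigg\}.
\]
If $U=\Hi$, set $s:=1$. For $\theta\in(0,2)$, the \emph{rate} of the method on this tuple is
\[
\rho:=\lim_{k\to\infty}\norm{T_\theta^k-P_F}^{1/k},
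\]
that is, the spectral radius of $T_\theta|_{F^\perp}$. The \emph{worst-case rate} $\rho_\eps(G,G',\theta)$ is the supremum of $\rho$ over all Hilbert spaces and all tuples with $s\geq\eps$.
\end{definition}

The number $s$ is the sine of the Friedrichs angle between $\U$ and the diagonal (see \cite[Section~3]{BGM}), which is the angle used in \cite{ACLL}. It is unchanged by complexification.

\begin{remark}\label{rem:split}
Every $P_{U_i}$ leaves $U$ and $U^\perp$ invariant. Hence $K$ is the orthogonal direct sum of the operators associated with two tuples: $(U,\ldots,U)$ in the space $U$, and $(U_i\cap U^\perp)_{i=1}^n$ in the space $U^\perp$. The second tuple has trivial intersection and the same value of $s$ as the original one.
\end{remark}

\subsection{Tools from operator theory and potential theory}

The first lemma is a discrete analogue of Wei's quantitative Gearhart--Pr\"uss theorem \cite{Wei}. We include a proof for completeness.

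\begin{lemma}\label{lem:decay}
Let $T$ be a linear nonexpansive operator on a complex Hilbert space, and let $c\in(0,1]$. If $\norm{Tv-zv}\geq c\norm v$ for all $v$ and all $|z|=1$, then $\norm{T^k}\leq\exp(1-ck/10)$ for all $k\in\N$.
\end{lemma}

\begin{proof}
Let $N:=\lceil e\pi/c\rceil\leq10/c$, $\omega_j:=\sin(\pi j/N)$ and $V(z):=\sum_{j=0}^N\omega_jz^{-j}T^jv$. Since $\omega_0=\omega_N=0$,
\[
(T-z)V(z)=\sum_{j=1}^N(\omega_{j-1}-\omega_j)z^{1-j}T^jv.
\]
The hypothesis and Parseval's identity on the unit circle give
\[
c^2\sum_{j=1}^N\omega_j^2\norm{T^jv}^2\leq\sum_{j=1}^N(\omega_j-\omega_{j-1})^2\norm{T^jv}^2.
\]
Now $\norm{T^Nv}\leq\norm{T^jv}\leq\norm v$ and $\sum_j(\omega_j-\omega_{j-1})^2=4\sin^2(\frac{\pi}{2N})\sum_j\omega_j^2$. Hence $\norm{T^N}\leq\pi/(cN)\leq1/e$, and so $\norm{T^k}\leq e^{-\lfloor k/N\rfloor}\leq e^{1-ck/10}$.
\end{proof}

\begin{fact}[Vesentini; see {\cite[Section~6.4]{Ransford}}]\label{fact:ves}
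If $A$ is a holomorphic matrix-valued function on a domain in $\C$, then the logarithm of the spectral radius of $A(\eta)$ is subharmonic in $\eta$.
\end{fact}

We also need a special case of the Beurling--Nevanlinna estimate \cite[Section~4.5]{Ransford}.

\begin{lemma}\label{lem:slit}
Let $f\geq0$ be continuous and superharmonic on the disc $|\eta|<r$. If $f\geq a>0$ on the segment $[r/3,r)$, then $f(0)\geq a/3$.
\end{lemma}

\begin{proof}
The map $\zeta=(3\eta-r)/(3r-\eta)$ sends the disc onto the unit disc, the segment onto $[0,1)$, and $0$ to $-1/3$. On the unit disc slit along $[0,1)$, the function $h(\zeta):=1-\frac4\pi\re\arctan\sqrt{-\zeta}$ is harmonic and takes values in $(0,1)$. It tends to $0$ at every point of the unit circle other than $1$. The extended minimum principle gives $f(\eta)\geq ah(\zeta)$, and $h(-1/3)=1/3$.
\end{proof}

\section{Acceleration by graphs with hubs}\label{sec:3}

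\subsection{Description of the graphs and the algorithm}

\begin{definition}\label{def:hub}
Let $q\geq1$ be an integer with $m:=q^2\leq n-1$. Divide the nodes $2,\ldots,n$ into $p:=\lfloor(n-1)/m\rfloor$ \emph{blocks} of $m$ consecutive nodes, followed by fewer than $m$ remaining nodes. The \emph{hub} of a block is its node in position $q(q+1)/2$. Let $S$ be the star with edges $(1,j)$, $j=2,\ldots,n$. The graph $G_q$ is obtained from $S$ by joining each hub to all the other nodes of its block.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzcd}[cells={nodes={draw=black,circle}}]
1\arrow[r]\arrow[rr,bend left]\arrow[rrr,bend left]\arrow[rrrr,bend left]
&2\arrow[rr,dashed,bend right]&3\arrow[r,dashed]&4\arrow[r,dashed]&5
\end{tikzcd}
\caption{The graph $G_2$ of order $5$, with hub $4$. The solid edges form $S$.}
\end{figure}

In this section, $(G,G')=(G_q,S)$ and $\theta_k\equiv1$. The graph $G_q$ has fewer than $2n$ edges. Changing $Z$ amounts to an orthogonal change of the governing variables, so we take $Z$ to be the incidence matrix of $S$. We index the governing variables by $j=2,\ldots,n$, so that $(Z^*\bm x)_j=x_1-x_j$. One iteration then computes
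\begin{equation}\label{eq:hubalg}
\left\{\begin{aligned}
x_1&=P_{U_1}\Big(\tfrac1{n-1}\textstyle\sum_{j=2}^nv_j\Big),\\
x_j&=P_{U_j}\big(x_1-\tfrac12v_j\big)&&\text{if $j$ precedes the hub of its block},\\
x_h&=P_{U_h}\Big(\tfrac2m\textstyle\sum_{(i,h)\in\E}x_i-\tfrac1mv_h\Big)&&\text{if $h$ is a hub},\\
x_j&=P_{U_j}\big(x_1+x_h-\tfrac12v_j\big)&&\text{if $j$ follows the hub $h$ of its block},\\
x_j&=P_{U_j}(2x_1-v_j)&&\text{if $j$ is a remaining node},
\end{aligned}\right.
\end{equation}
and replaces each $v_j$ by $v_j+x_j-x_1$. For $q=1$, this is the parallel up method considered in \cite{ABCL}.

\begin{lemma}\label{lem:graph}
For the pair $(G_q,S)$, the following hold:
\begin{enumerate}[label=(\roman*)]
\item $\kappa\leq m+1$, and $\kappa=1$ if $q=1$.
\item $\norm{\bm\alpha}^2\leq3n$.
\item For all $\bm x,\bm y\in\Hi^n$,
\[
|\ip{B\bm x}{\bm y}|\leq\norm{x_1}\,\norm{\bm\alpha^*Z^*\bm y}+\norm{y_1}\,\norm{\bm\alpha^*Z^*\bm x}+2\sqrt{\ell(\bm x)\ell(\bm y)}.
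\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The edges added within a block form a star on $m$ nodes, whose Laplacian has norm at most $m$. Applying this to the vectors $x_j-x_1$ gives $\ell(\bm x)-\ell'(\bm x)\leq m\ell'(\bm x)$. If $q=1$, no edge is added.

(ii): We have $\alpha_j=-\delta_j$ for $j\geq2$. A hub has in-degree $(m+q)/2$ and out-degree $(m-q)/2$, so $\alpha_h=q$. Further, $\alpha_j=0$ before a hub, $\alpha_j=2$ after it, and $\alpha_j=1$ at the remaining nodes. Each block thus contributes $m+2(m-q)\leq3m$ to $\norm{\bm\alpha}^2$.

(iii): Set $\bm e:=\bm x-\bm1x_1$ and $\bm f:=\bm y-\bm1y_1$. Since $B\bm1=-B^*\bm1=\bm\delta$ and $\bm\delta^*\bm1=0$,
\[
\ip{B\bm x}{\bm y}=\ip{x_1}{\bm\delta^*\bm y}-\ip{\bm\delta^*\bm x}{y_1}+\ip{B\bm e}{\bm f},
\]
where $\bm\delta^*=\bm\alpha^*Z^*$. We estimate the last term using \eqref{eq:B}. The products of differences sum to at most $\sqrt{\ell(\bm x)\ell(\bm y)}$ in modulus. The other terms vanish on the edges of $S$, because $e_1=f_1=0$. On an added edge joining a hub $h$ to a node $j$, they equal
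\[
\pm\big(\ip{e_h-e_j}{f_j-f_1}-\ip{e_j-e_1}{f_h-f_j}\big).
\]
Each node $j$ that is not a hub lies on at most one added edge. By the Cauchy--Schwarz inequality, these terms also sum to at most $\sqrt{\ell(\bm x)\ell(\bm y)}$ in modulus.
\end{proof}

For $\bm v\in\Hi^{n-1}$, let $\bm v_{\rm hub}\in\Hi^p$ collect the coordinates of $\bm v$ at the hubs.

\begin{lemma}\label{lem:hub}
Let $\bm x=X\bm v$. Then
\begin{align}
m\norm{(K\bm v)_{\rm hub}}^2&\leq2\ell(\bm x),\label{eq:hub1}\\
\sqrt{n/2}\,\norm{x_1}&\leq\norm{\bm v_{\rm hub}}+3\sqrt{m\,\ell(\bm x)}.\label{eq:hub2}
\end{align}
\end{lemma}

\begin{proof}
For a hub $h$, let $\ell_h$ be the part of $\ell(\bm x)$ coming from the edges with an endpoint in its block, so that $\sum_h\ell_h\leq\ell(\bm x)$. Summing $\norm{x_1-x_h}^2\leq2\norm{x_1-x_j}^2+2\norm{x_j-x_h}^2$ over the nodes $j$ of the block gives $m\norm{x_1-x_h}^2\leq2\ell_h$. This proves \eqref{eq:hub1}.

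Since $x_h\in U_h$ and $h$ has in-degree $(m+q)/2$, the third line of \eqref{eq:hubalg} can be rearranged as
\[
qx_h=P_{U_h}\bigg(v_h+2\sum_{(i,h)\in\E}(x_h-x_i)\bigg).
\]
The sum has at most $q^2$ terms, so $q\norm{x_h}\leq\norm{v_h}+2q\sqrt{\ell_h}$. As $\norm{x_1-x_h}\leq\sqrt{\ell_h}$, we get $q\norm{x_1}\leq\norm{v_h}+3q\sqrt{\ell_h}$. Taking Euclidean norms over the $p$ hubs and using $n\leq(p+1)m\leq2pq^2$ yields \eqref{eq:hub2}.
\end{proof}

\begin{remark}
These lemmas explain the position of the hub. Its degree balance is small enough to keep $\norm{\bm\alpha}^2$ of order $n$, as for the star alone. It is also large enough for the hub variables to control $x_1$ in \eqref{eq:hub2}. By \eqref{eq:energy} and \eqref{eq:hub1}, any movement of these variables decreases $\norm{\bm v}^2$ with an extra factor of order $m$.
\end{remark}

\subsection{Rate of convergence}

\begin{theorem}[Rate for graphs with hubs]\label{th:upper}
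Let $U_1,\ldots,U_n$ be closed linear subspaces with $s>0$, let $1\leq q^2\leq n-1$, and set $\gamma:=\min\{q^{-2},q^2s^2\}$. Then the sequence generated by \eqref{eq:alg} with $(G,G')=(G_q,S)$ and $\theta_k\equiv1$ satisfies
\[
\norm{\bm v^k-P_F\bm v^0}\leq\exp\big(1-10^{-5}\gamma k\big)\norm{\bm v^0-P_F\bm v^0},\qquad\text{for all }k\in\N.
\]
The distance from $\bm x^{k+1}$ to its limit is at most $\norm X$ times this bound.
\end{theorem}

\begin{proof}
The last assertion follows from the first, since $\bm x^{k+1}=X\bm v^k$. By Lemma~\ref{lem:decay}, it suffices to show that
\begin{equation}\label{eq:res}
\norm{T_1\bm v-z\bm v}\geq10^{-4}\gamma\norm{\bm v},\qquad\text{for all }\bm v\in F^\perp\text{ and }|z|=1.
\end{equation}
By Remark~\ref{rem:split}, we may assume that either $U=\Hi$ or $U=\{0\}$.

Suppose that \eqref{eq:res} fails for some $z$ and some unit vector $\bm v\in F^\perp$. Set
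\[
\bm x:=X\bm v,\qquad\mu:=1-z,\qquad R:=\norm{K\bm v-\mu\bm v}=\norm{T_1\bm v-z\bm v}.
\]
Since $\gamma\leq1/m$ and $\gamma\leq\sqrt{q^{-2}q^2s^2}=s$, we have
\begin{equation}\label{eq:small}
mR\leq10^{-4}\quad\text{and}\quad R\leq10^{-4}s.
\end{equation}
Moreover, $\norm{T_1\bm v}\geq1-R$, so \eqref{eq:energy} gives
\begin{equation}\label{eq:diss}
\ell(\bm x)\leq2\ell(\bm x)-\ell'(\bm x)=1-\norm{T_1\bm v}^2\leq2R.
\end{equation}
If $\bm y\in\U$ satisfies $Z^*\bm y=\bm v$, then $\ell(\bm y)\leq2m$ by Lemma~\ref{lem:graph}(i), and $1=\ip{Z\bm v}{\bm y}=\ip{B\bm x}{\bm y}$ by \eqref{eq:var}. For any such $\bm y$, Lemma~\ref{lem:graph}(iii) and \eqref{eq:diss} imply
\begin{equation}\label{eq:one}
1\leq\norm{x_1}\,\norm{\bm\alpha^*\bm v}+\norm{y_1}\,\norm{\bm\alpha^*K\bm v}+4\sqrt{mR}.
\end{equation}

\emph{Case $U=\Hi$.} By Fact~\ref{fact:fix}, $\bm\alpha^*\bm v=0$. Taking $y_1=0$ and $y_j=-v_j$ in \eqref{eq:one} gives $1\leq4\sqrt{mR}$, which contradicts \eqref{eq:small}.

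\emph{Case $U=\{0\}$.} Every $\bm u\in\U$ satisfies $\dist(u_1,U_j)\leq\norm{u_1-u_j}$, and hence
\begin{equation}\label{eq:reg}
s\sqrt n\,\norm{u_1}\leq\norm{Z^*\bm u}.
\end{equation}
Thus $Z^*$ is bounded below on $\U$, so $Z^*\U$ is closed. By Fact~\ref{fact:fix}, it equals $F^\perp$. We can therefore choose $\bm y\in\U$ with $Z^*\bm y=\bm v$.

Write $\xi:=\sqrt n\norm{x_1}$. Applying \eqref{eq:reg} to $\bm x-\mu\bm y$ and to $\bm y$, we obtain
\[
\sqrt n\,\norm{y_1}\,\norm{K\bm v}\leq\sqrt n\,\norm{\mu y_1}+R\sqrt n\,\norm{y_1}\leq\xi+2R/s.
\]
With Lemma~\ref{lem:graph}(ii), inequality \eqref{eq:one} becomes $1\leq2\sqrt3(\xi+R/s)+4\sqrt{mR}$. By \eqref{eq:small}, this forces $\xi\geq0.27$. Now \eqref{eq:hub2} and \eqref{eq:diss} give
\[
\norm{\bm v_{\rm hub}}\geq\xi/\sqrt2-3\sqrt{2mR}\geq0.14,
\]
while \eqref{eq:reg}, applied to $\bm x$, gives $|\mu|\geq\norm{K\bm v}-R\geq s\xi-R\geq0.26\,s$. Consequently,
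\[
\norm{(K\bm v)_{\rm hub}}\geq|\mu|\,\norm{\bm v_{\rm hub}}-R\geq0.03\,s.
\]
Finally, \eqref{eq:hub1} and \eqref{eq:diss} yield $4R\geq9\cdot10^{-4}ms^2$. This contradicts $R<10^{-4}\gamma\leq10^{-4}ms^2$.
\end{proof}

\section{A lower bound for all pairs of graphs}\label{sec:4}

We return to an arbitrary pair $(G,G')$ and look for lines on which $K$ has a small nonzero eigenvalue. When $G\neq G'$, the operator $K$ need not be normal \cite{AL}, so a test vector does not locate such an eigenvalue. We instead tilt the lines by a real parameter and observe that fast convergence for all its values forces a spectrum to omit a half-line. This idea is borrowed from the gain margin problem of control theory, which was used in \cite{UPS} to bound the rate of gradient methods.

For $k=1,\ldots,n-1$, consider the cuts and their maximal size
\[
\E_k:=\{(i,j)\in\E\mid i\leq k<j\},\qquad W:=\max_k|\E_k|.
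\]

\subsection{Small eigenvalues}

For $\eps>0$, let $\mathcal C_\eps$ be the set of real symmetric positive semidefinite $n\times n$ matrices with unit diagonal and norm at most $n(1-\eps^2)$. Each $C\in\mathcal C_\eps$ is the Gram matrix of some unit vectors $y_1,\ldots,y_n\in\R^n$. The associated lines $U_j:=\R y_j$ satisfy
\[
\frac1n\sum_{j=1}^n\dist(u,U_j)^2=\norm u^2-\frac1n\sum_{j=1}^n\ip u{y_j}^2\geq\eps^2\norm u^2,\qquad\text{for all }u\in\R^n.
\]
Hence $U=\{0\}$ and $s\geq\eps$. Denoting the entrywise product by $\circ$, we set
\[
Q(\eta):=L'+\eta B,\qquad
\Sigma_\eps:=\{\eta\in\C\mid Q(\eta)\circ C\text{ is singular for some }C\in\mathcal C_\eps\}.
\]

\begin{lemma}\label{lem:eig}
If $\eta\in\Sigma_\eps$, then $\mu:=-\eta$ is a nonzero eigenvalue of $K$ for the lines associated with some $C\in\mathcal C_\eps$. Moreover, $0<\re\mu\leq\kappa|\mu|^2$.
\end{lemma}

\begin{proof}
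Take $\bm a\neq0$ in the kernel of $Q(\eta)\circ C$ and set $x_j:=a_jy_j$. Then $\bm x\in\U$ and $Q(\eta)\bm x\in\U^\perp$. Since $U=\{0\}$, we have $Z^*\bm x\neq0$. This excludes $\eta=0$, which would give $\ell'(\bm x)=0$. The vector $\bm v:=Z^*\bm x/\mu$ satisfies $Z\bm v-B\bm x=Q(\eta)\bm x/\mu\in\U^\perp$. By \eqref{eq:var}, $X\bm v=\bm x$, so $K\bm v=\mu\bm v$. Finally, \eqref{eq:energy} gives $\re\mu/|\mu|^2=\ell(\bm x)/\ell'(\bm x)\in[1,\kappa]$.
\end{proof}

Let $\chi_k$ be the diagonal matrix that keeps the first $k$ coordinates and sets the others to zero.

\begin{lemma}\label{lem:cut}
For all $\eta\in[0,1]$, $\bm x\in\Hi^n$ and $k=1,\ldots,n-1$,
\[
\re\ip{Q(\eta)\bm x}{\bm x+2\eta\chi_k\bm x}\geq\frac{\eta^2}3\sum_{(i,j)\in\E_k}\big(\norm{x_i}^2+\norm{x_j}^2\big).
\]
\end{lemma}

\begin{proof}
As $B$ is lower triangular, $\chi_kB=\chi_kB\chi_k$, so $\re\ip{B\bm x}{\chi_k\bm x}=\ell(\chi_k\bm x)$. The left-hand side therefore equals
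\[
\ell'(\bm x+\eta\chi_k\bm x)-\eta^2\ell'(\chi_k\bm x)+\eta\ell(\bm x)+2\eta^2\ell(\chi_k\bm x),
\]
which is at least $\eta^2(\ell(\bm x)+\ell(\chi_k\bm x))$. An edge $(i,j)\in\E_k$ contributes $\norm{x_i-x_j}^2+\norm{x_i}^2$ to $\ell(\bm x)+\ell(\chi_k\bm x)$. This is at least $\frac13(\norm{x_i}^2+\norm{x_j}^2)$.
\end{proof}

\begin{proposition}\label{prop:key}
Let $y_1,\ldots,y_n$ be real unit vectors whose Gram matrix $C$ belongs to $\mathcal C_\eps$. Then there is $\eta\in\Sigma_\eps$ with $|\eta|\leq30\sqrt{\ell'(\bm y)/W}$.
\end{proposition}

\begin{proof}
Let $r:=\inf\{|\eta|\mid\eta\in\Sigma_\eps\}$. The vectors $y_j$ are not all equal, so $\ell'(\bm y)>0$. It is thus enough to prove $r\leq27\sqrt{\ell'(\bm y)/W}$, and we may assume $r>0$. Since $\norm C\geq1$, the identity matrix $I$ belongs to $\mathcal C_\eps$. From $Q(\eta)\circ I=\Diag(d_j'+\eta d_j)$, we deduce
\begin{equation}\label{eq:r}
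r\leq d_j'/d_j\leq1,\qquad j=1,\ldots,n.
\end{equation}

Fix positive numbers $\pi_1,\ldots,\pi_{n-1}$ with sum $1$, and define
\[
b_j:=\sum_{k=1}^{n-1}\pi_k\,\big|\{\text{edges of $\E_k$ incident to }j\}\big|.
\]
Every edge lies in some cut, so $b_j>0$. Also, $\sum_jb_j=2\sum_k\pi_k|\E_k|$. By \eqref{eq:r}, the matrices
\[
M(\eta):=\Diag\big(b_j(1+\eta d_j/d_j')\big),\qquad N(\eta):=M(\eta)^{-1}\big(Q(\eta)\circ C\big)
\]
are well defined and holomorphic for $|\eta|<r$.

\emph{Step 1: the spectrum of $N(\eta)$ omits $(-\infty,0]$.} Suppose that $-\tau\leq0$ is an eigenvalue, and set $\Gamma:=C+\tau\Diag(b_j/d_j')$. Then
\[
Q(\eta)\circ\Gamma=Q(\eta)\circ C+\tau M(\eta)
\]
is singular. Let $D:=\Diag(\Gamma_{j,j}^{-1/2})\preceq I$. The matrix $D\Gamma D$ is positive semidefinite, has unit diagonal and satisfies
\[
D\Gamma D=DCD+I-D^2\preceq\norm CD^2+I-D^2\preceq\norm CI.
\]
It therefore belongs to $\mathcal C_\eps$. Since $Q(\eta)\circ(D\Gamma D)=D(Q(\eta)\circ\Gamma)D$ is singular, we get $\eta\in\Sigma_\eps$, contradicting $|\eta|<r$.

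By Step~1 and the holomorphic functional calculus, the principal square root $N(\eta)^{1/2}$ is holomorphic on the disc $|\eta|<r$. Applying Fact~\ref{fact:ves} to $\exp(-N(\eta)^{1/2})$ shows that the positive continuous function
\[
f(\eta):=\min\big\{\re\sqrt\beta\ \big|\ \beta\text{ is an eigenvalue of }N(\eta)\big\}
\]
is superharmonic there.

\emph{Step 2: an upper bound at the origin.} The matrix $L'\circ C$ is symmetric and $M(0)$ is positive definite. The Rayleigh quotient at $\bm1$ gives
\begin{equation}\label{eq:f0}
f(0)^2\leq\frac{\bm1^*(L'\circ C)\bm1}{\bm1^*M(0)\bm1}=\frac{\ell'(\bm y)}{2\sum_k\pi_k|\E_k|}.
\end{equation}

\emph{Step 3: a lower bound on $(0,r)$.} Let $0<\eta<r$ and $N(\eta)\bm a=\beta\bm a$ with $\bm a\neq0$. For $x_j:=a_jy_j$, we have
\[
\ip{(Q(\eta)\bm x)_j}{x_j}=\beta M(\eta)_{j,j}|a_j|^2.
\]
Multiply by $\lambda_j:=1+2\eta\sum_{k\geq j}\pi_k$, sum over $j$ and take real parts. By Lemma~\ref{lem:cut},
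\[
(\re\beta)\sum_j\lambda_jM(\eta)_{j,j}|a_j|^2=\sum_k\pi_k\re\ip{Q(\eta)\bm x}{\bm x+2\eta\chi_k\bm x}\geq\frac{\eta^2}3\sum_jb_j|a_j|^2.
\]
By \eqref{eq:r}, $0<\lambda_jM(\eta)_{j,j}\leq6b_j$. Hence $(\re\sqrt\beta)^2\geq\re\beta\geq\eta^2/18$, that is, $f(\eta)\geq\eta/\sqrt{18}$.

Lemma~\ref{lem:slit} now gives $f(0)\geq r/(9\sqrt{18})$. Comparing with \eqref{eq:f0}, we obtain
\[
r^2\leq\frac{729\,\ell'(\bm y)}{\sum_k\pi_k|\E_k|}.
\]
The claim follows by letting the weights $\pi_k$ concentrate on a largest cut.
\end{proof}

\subsection{Construction of slow problems}

We apply Proposition~\ref{prop:key} to unit vectors in the plane.

\begin{lemma}\label{lem:fan}
Let $\bm\psi\in\R^n$ be a unit vector with $\sum_j\psi_j=0$, and suppose that $2\eps\sqrt n\,|\psi_i-\psi_j|\leq\pi/2$ for all $i,j$. Then there is $\eta\in\Sigma_\eps$ with $|\eta|^2\leq3600\,n\eps^2\ell'(\bm\psi)/W$.
\end{lemma}

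\begin{proof}
Set $\bm\varphi:=2\eps\sqrt n\,\bm\psi$ and $y_j:=(\cos\varphi_j,\sin\varphi_j)$. The positive semidefinite $2\times2$ matrix $A:=\frac1n\sum_jy_jy_j^*$ has trace $1$. By the Cauchy--Binet formula,
\[
\lambda_{\min}(A)\geq\det A=\frac1{n^2}\sum_{i<j}\sin^2(\varphi_i-\varphi_j)\geq\frac4{\pi^2n^2}\sum_{i<j}(\varphi_i-\varphi_j)^2=\frac{16}{\pi^2}\eps^2\geq\eps^2.
\]
The Gram matrix of the $y_j$ has norm $n\norm A\leq n(1-\eps^2)$, so it belongs to $\mathcal C_\eps$. Since $\ell'(\bm y)\leq\ell'(\bm\varphi)=4n\eps^2\ell'(\bm\psi)$, Proposition~\ref{prop:key} gives the result.
\end{proof}

To state the lower bound in a form that also distinguishes specific algorithms, define
\begin{equation}\label{eq:sigma}
\sigma:=\frac1{(n^2-1)W}\sum_{(i,j)\in\E'}(j-i)^2.
\end{equation}
We always have $\sigma<1$, because $j-i\leq n-1$ and $\sum_{(i,j)\in\E}(j-i)=\sum_k|\E_k|\leq(n-1)W$.

\begin{theorem}[Lower bound]\label{th:lower}
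Let $(G,G')$ be any pair of order $n$, let $0<\eps\leq1/5$, and set
\[
\underline\rho:=\max\big\{0,\ 1-10^5\min\{\eps,\ n\eps^2,\ \kappa\sigma\eps^2\}\big\}.
\]
There are two-dimensional subspaces $U_1,\ldots,U_n$ of $\R^{2n}$ with $U=\{0\}$ and $s\geq\eps$, and a point $\bm v^0\in F^\perp$ with $X\bm v^0\neq0$, with the following property. For every choice of $\theta_k\in[0,2]$, the sequences \eqref{eq:alg} satisfy
\[
\norm{\bm v^k}\geq\underline\rho^{\,k}\norm{\bm v^0}\quad\text{and}\quad\norm{\bm x^{k+1}}\geq\underline\rho^{\,k}\norm{\bm x^1},\qquad\text{for all }k\geq1.
\]
In particular, $\rho_\eps(G,G',\theta)\geq\underline\rho$ for all $\theta\in(0,2)$.
\end{theorem}

\begin{proof}
We first find lines as in Lemma~\ref{lem:eig} and an eigenvalue $\mu$ of $K$ such that
\begin{equation}\label{eq:mu}
0<2\re\mu\leq10^5\min\{\eps,\ n\eps^2,\ \kappa\sigma\eps^2\}.
\end{equation}

Suppose that the minimum equals $\eps$ or $\kappa\sigma\eps^2$. Take
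\[
\psi_j:=\sqrt{\frac{12}{n(n^2-1)}}\,\Big(j-\frac{n+1}2\Big).
\]
Then $2\eps\sqrt n\,|\psi_i-\psi_j|\leq2\sqrt{12}\,\eps<\pi/2$ and $n\ell'(\bm\psi)/W=12\sigma$. Lemmas~\ref{lem:fan} and~\ref{lem:eig} provide an eigenvalue with $|\mu|^2\leq43200\,\sigma\eps^2$. It satisfies both $\re\mu\leq|\mu|\leq208\,\eps$ and $\re\mu\leq43200\,\kappa\sigma\eps^2$, so \eqref{eq:mu} holds.

Suppose now that the minimum equals $n\eps^2$, so that $n\eps^2\leq\eps\leq1/5$. Let $\bm\psi$ be a unit eigenvector for the smallest positive eigenvalue $\lambda'$ of $L'$. Then $2\eps\sqrt n\,|\psi_i-\psi_j|\leq2\sqrt{2/5}<\pi/2$, and the same lemmas provide an eigenvalue with $|\mu|^2\leq3600\,n\eps^2\lambda'/W$. Every edge incident to $j$ lies in $\E_{j-1}$ or in $\E_j$, so $d_j\leq2W$. Hence $\norm L\leq4W$ and $\kappa\leq4W/\lambda'$. It follows that $\re\mu\leq\kappa|\mu|^2\leq14400\,n\eps^2$, which again gives \eqref{eq:mu}.

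To finish, regard the complexified lines as two-dimensional real subspaces of $\C^n\cong\R^{2n}$. Let $\bm v^0$ be an eigenvector of $K$ for $\mu$. Since $\mu\neq0$, we have $\bm v^0\in F^\perp$ and $X\bm v^0\neq0$. The vectors $\bm v^k$ and $\bm x^{k+1}$ are obtained by multiplying $\bm v^0$ and $\bm x^1$ by $\prod_{j<k}(1-\theta_j\mu)$. Each factor has modulus at least $1-2\re\mu$, so \eqref{eq:mu} completes the proof.
\end{proof}

\begin{remark}
The subspaces and the starting point in Theorem~\ref{th:lower} do not depend on the relaxation parameters. The bound therefore also covers adaptive choices of $\theta_k\in[0,2]$, such as line searches.
\end{remark}

\section{Algorithmic consequences}\label{sec:5}

\subsection{The best worst-case rate}

We can now identify the optimal order, including its dependence on how far $G$ is allowed to differ from $G'$. The choice $\bar\kappa=+\infty$ below gives \eqref{eq:intro}.

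\begin{theorem}[Optimal order of the rate]\label{th:main}
Let $n\geq2$, $0<\eps\leq1/5$ and $\bar\kappa\in[1,+\infty]$. Let $\rho^\star$ be the infimum of $\rho_\eps(G,G',\theta)$ over all $\theta\in(0,2)$ and all pairs of order $n$ with $\kappa(G,G')\leq\bar\kappa$. Then
\[
10^{-6}\min\{\eps,\ n\eps^2,\ \bar\kappa\eps^2\}\ \leq\ 1-\rho^\star\ \leq\ 10^5\min\{\eps,\ n\eps^2,\ \bar\kappa\eps^2\}.
\]
The first inequality already holds with $\rho_\eps(G_q,S,1)$ in place of $\rho^\star$, where
\[
q:=\max\big\{1,\lfloor\sqrt{t-1}\rfloor\big\},\qquad t:=\min\{1/\eps,\ n,\ \bar\kappa\}.
\]
\end{theorem}

\begin{proof}
The second inequality follows from Theorem~\ref{th:lower} and $\sigma<1$.

For the first, note that $q^2\leq n-1$, and that $\kappa(G_q,S)\leq t\leq\bar\kappa$ by Lemma~\ref{lem:graph}(i). Moreover, $q^2\leq t\leq1/\eps$ and $t<(q+1)^2+1\leq5q^2$. Thus, whenever $s\geq\eps$,
\[
\min\{q^{-2},q^2s^2\}\geq q^2\eps^2\geq t\eps^2/5.
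\]
Theorem~\ref{th:upper} gives $\rho_\eps(G_q,S,1)\leq\exp(-2\cdot10^{-6}t\eps^2)\leq1-10^{-6}t\eps^2$.
\end{proof}

\subsection{Specific algorithms}

By Theorem~\ref{th:lower}, every pair with $\kappa\sigma\leq2$ satisfies
\begin{equation}\label{eq:classical}
\rho_\eps(G,G',\theta)\geq1-2\cdot10^5\eps^2,\qquad\text{for all }\theta\in(0,2)\text{ and }0<\eps\leq1/5.
\end{equation}
We check this condition for the algorithms treated in \cite{ABCL,ACLL}.

\paragraph{Equal graphs} If $G=G'$, then $\kappa\sigma<1$. This covers the Douglas--Rachford, sequential, parallel up, parallel down and complete methods.

\paragraph{Generalized Ryu} Here $G$ is complete and $G'$ is the star centered at $n$. Since $\norm L=n$ and the positive eigenvalues of $L'$ are at least $1$, we have $\kappa\leq n$. Moreover, $W=\lfloor n^2/4\rfloor\geq2n^2/9$, and the sum in \eqref{eq:sigma} is at most $n(n^2-1)/3$. Hence $\kappa\sigma\leq3/2$.

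\paragraph{Malitsky--Tam} For $n\geq3$, the subgraph is the path $(1,\ldots,n)$, and $G$ has the additional edge $(1,n)$. From $\norm{x_1-x_n}^2\leq(n-1)\ell'(\bm x)$, we get $\kappa\leq n$. Since $W=2$, we have $\sigma=1/(2n+2)$, so $\kappa\sigma<1/2$.

\paragraph{Complete} For this method, a restriction like \eqref{eq:classical} holds on every individual problem with a small angle.

\begin{proposition}\label{prop:complete}
Let $G=G'$ be complete and $\theta\in(0,2)$. For every tuple of closed linear subspaces with $s<1/11$, one has $\rho\geq1-16s^2$.
\end{proposition}

\begin{proof}
By Remark~\ref{rem:split}, we may assume $U=\{0\}$. We may also assume $\rho<1$, so that $K$ is invertible on $F^\perp$. Since $\ell=\ell'$, it follows from \eqref{eq:energy} that $K^{-1}-\Id$ is skew-adjoint there. Hence $T_\theta|_{F^\perp}$ is normal (compare \cite{AL}), and its norm equals $\rho$. By \eqref{eq:energy},
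\begin{equation}\label{eq:normal}
(1-\rho^2)\norm{\bm v}^2\leq\theta(2-\theta)\norm{K\bm v}^2\leq\norm{K\bm v}^2,\qquad\text{for all }\bm v\in F^\perp.
\end{equation}

Take a unit vector $u$ with $t:=(\frac1n\sum_j\dist(u,U_j)^2)^{1/2}<1/11$. Set $y_j:=P_{U_j}u$ and $x_j:=\delta_jy_j$, where $\delta_j=n+1-2j$ and $\norm{\bm\delta}^2=n(n^2-1)/3$. Then
\[
\norm{\bm y-\bm1u}^2=nt^2,\qquad\ell(\bm y)\leq n^2t^2,\qquad\ell(\bm x)\leq n\norm{\bm\delta}^2.
\]
Using $B^*\bm1=-\bm\delta$ and $\norm B\leq3(n-1)$, we obtain
\[
|\ip{B\bm x}{\bm y}|\geq\sum_j\delta_j^2\norm{y_j}^2-3(n-1)\norm{\bm\delta}\sqrt n\,t
\geq\big(1-3t^2-3\sqrt3\,t\big)\norm{\bm\delta}^2\geq\tfrac12\norm{\bm\delta}^2.
\]
By Fact~\ref{fact:fix}, $Z^*\bm x\in F^\perp$, so there is $\bm v\in F^\perp$ with $K\bm v=Z^*\bm x$. As $U=\{0\}$, this forces $X\bm v=\bm x$. Then \eqref{eq:var} gives $\ip{\bm v}{Z^*\bm y}=\ip{B\bm x}{\bm y}$, and hence $\norm{\bm v}\geq\norm{\bm\delta}^2/(2nt)$. Substituting into \eqref{eq:normal} yields
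\[
1-\rho\leq1-\rho^2\leq\frac{4n^3t^2}{\norm{\bm\delta}^2}\leq16t^2.
\]
It remains to let $t$ tend to $s$.
\end{proof}

In particular, let $n\geq12$ and $q=\lfloor\sqrt{n-1}\rfloor$. On \emph{every} problem with $0<s\leq1/n$, the method \eqref{eq:hubalg} satisfies $1-\rho\geq10^{-6}ns^2$ by Theorem~\ref{th:main}, whereas the complete method satisfies $1-\rho\leq16s^2$. In this range, the choice of $q$ requires no knowledge of $s$. Table~\ref{tab} summarizes the worst-case results.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Algorithm&$G$&$G'$&$1-\rho_\eps$\\
\midrule
Equal graphs&Any&$G$&$O(\eps^2)$\\
Generalized Ryu&Complete&Parallel down&$O(\eps^2)$\\
Malitsky--Tam&Ring&Sequential&$O(\eps^2)$\\
Hubs ($\theta=1$, $q$ tuned to $n$ and $\eps$)&$G_q$&Parallel up&$\Theta(\min\{\eps,n\eps^2\})$\\
Any graph splitting method&Any&Any&$O(\min\{\eps,n\eps^2\})$\\
\bottomrule
\end{tabular}
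\caption{Worst-case rates for $0<\eps\leq1/5$ and $\theta\in(0,2)$, with absolute implied constants. Larger values mean faster convergence.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:6}

We have determined how far the strong convergence theorem of \cite{ABCL} can be sharpened into a uniform linear rate by choosing the graphs. For $n$ closed linear subspaces with $s\geq\eps$, where $0<\eps\leq1/5$, the contributions are:
\begin{itemize}
\item A sparse pair of graphs, chosen from $n$ and $\eps$, whose method needs $O(\eps^{-1}+n^{-1}\eps^{-2})$ iterations per digit of accuracy.
\item A matching lower bound for every pair of graphs and all relaxation parameters in $[0,2]$.
\item A proof that methods with $G=G'$, as well as the generalized Ryu and Malitsky--Tam methods, miss this optimum by a factor of order at least $\min\{n,1/\eps\}$.
\end{itemize}

The constants have not been optimized. As stated, they certify an advantage over the complete graph only for very large $n$, and say nothing about the ranking for the values $n\leq12$ tested in \cite{ACLL}. We also leave open the optimal order in the larger class of \cite{ACGN}, where Laplacians are replaced by positive semidefinite matrices whose off-diagonal entries may have either sign.

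\end{document}
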